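# Revealed Preference without Fresh Noise: Learning Personalized Preferences from Consistent Customers

Claude

*Autonomous unpublished manuscript*

We ask how much assortment choices reveal about a heterogeneous population whose members never contradict themselves. In the low-rank logit model of Kallus and Udell, a returning customer draws new utility shocks at every visit. We let her keep them. Each choice is still a logit choice, but all choices of one customer now follow a single ranking, and their exact likelihood is hard to compute.

We show that the effective sample size is the expected number $N$ of *distinct* customer–item purchases. With random assortments, deleting every repeat purchase turns the ordinary logit likelihood into an exact partial likelihood. Adding a nuclear norm penalty then estimates an $m\times n$ preference matrix of rank $r$ with mean squared error of order $r(m+n)/N$. No estimator does better under any policy for choosing assortments. As a result, $L$ visits with assortments of size $K\le n/2$ are worth only about $\min\{n,(n/K)\log(1+LK/n)\}$ independent choices. Deleting repeats loses an $O(1/K)$ fraction of the Fisher information, whereas counting them can leave a constant error however long customers are observed.

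## 1. INTRODUCTION

A firm that personalizes its assortments has to learn from repeated visits by the same people. Kallus and Udell [2016] showed how to pool these visits across a population. They give each of $m$ customers a multinomial logit (MNL) model over $n$ items, assume that the matrix of nominal utilities has low rank, and prove that regularized maximum likelihood recovers this matrix from far fewer than $mn$ choices.

Their analysis treats one customer's choices as independent, and they attribute this randomness to inconsistency or changing tastes. But part of what a low-rank model misses is permanent: a customer simply likes a particular product. If all of it is permanent, she is the rational consumer of revealed preference theory. Each of her choices, taken alone, has the same distribution as before, so a logit fit to single choices will show nothing amiss. Yet she buys her favorite item whenever it is offered, and a long purchase history may say very little.

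How many independent choices is such a history worth, and how should it be used? The direct approach is difficult. A history determines a partial order, and its likelihood is a sum over all rankings that extend that order. Even with equal nominal utilities, evaluating this sum is #P-hard in the worst case [Brightwell and Winkler 1991].

This paper shows that, with random assortments, it is enough to keep the first purchase of each item by each customer and discard the rest. The selection depends on the outcomes, so one might expect it to introduce bias. It introduces none. Sorted by the customer's preference for the item bought, the retained visits form a sequence of exact MNL choices. The firm does not know this order, but it does not need to, because the log likelihood is a sum.

### 1.1. Related Work

*Low-Rank Choice Models.* For $T$ independent choices from sets of size at most $K$, Kallus and Udell [2016] obtain mean squared error of order $K^3r(m+n)\log(m+n)/T$. Negahban et al. [2018] obtain a rate free of $K$ under a closely related sampling scheme. They and Oh et al. [2015] also treat customers who each report a ranking of one random subset. There the order of the successive logit choices is observed. None of these results covers choices from overlapping sets that share their shocks, and our lower bound shows that a rate of order $1/T$ then fails. We use the restricted strong convexity method of Negahban and Wainwright [2012]. We also trim sparse random matrices, following Feige and Ofek [2005], Keshavan et al. [2010] and Le et al. [2017].

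*Panel Data and Partial Orders.* Jagabathula and Vulcano [2018] represent purchase histories by partial orders and fit an approximate MNL likelihood. Akcay et al. [2026] study customers with fixed rankings. They prove hardness of exact conditional choice probabilities, write the likelihood as a sum over orderings of the purchased items, and observe that panel data add no identifying power under MNL. We show that using the panel structure can nevertheless reduce the error by an unbounded factor.

For a common utility vector, Hajek et al. [2014] give minimax rates from rankings of subsets. Consistent rank breaking [Azari Soufiani et al. 2014; Khetan and Oh 2016] handles partial orders through their separators, the items comparable to all others. A purchase history need not contain any.

*Sampled Risk Sets.* A logit choice remains logit when the rejected alternatives are subsampled uniformly [McFadden 1978]. In survival analysis this fact underlies nested case–control studies, whose partial likelihood [Cox 1975] has a martingale structure and relative efficiency $(K-1)/K$ at the null [Goldstein and Langholz 1992; Borgan et al. 1995]. Our observation is that first purchases form exactly such a sample, with unobserved preference rank in the role of time. Recommender systems often use only distinct user–item pairs [Rendle et al. 2009], and our results give a setting in which this is optimal.

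### 1.2. Contributions

To our knowledge, these are the first minimax rates for learning preferences from the repeated assortment choices of consistent customers.

— Theorem 3.1 bounds the error of a convex estimator in terms of the number of distinct purchases, for any distribution of assortment sizes.

— Theorem 3.2 gives a matching lower bound for every policy, including adaptive ones.

— Corollary 3.3 finds the optimal dependence on the number of visits and the assortment size, and an exponential advantage for adaptive policies.

— Theorems 6.1 and 6.2 show that the exact likelihood offers little more information than ours, and that no convex penalty repairs the likelihood that counts every visit.

## 2. PROBLEM STATEMENT AND ALGORITHM

Let $m\ge1$, $n\ge2$ and $d=m+n$, and let $e$ be the all-ones vector. Fix $\gamma>0$ and put $\beta=e^{2\gamma}$. The matrix $\Theta^\star$ of nominal utilities lies in
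$$\mathcal C=\{\Theta\in\mathbb R^{m\times n}:\ \Theta e=0,\ \|\Theta\|_\infty\le\gamma\},$$
where $\|\cdot\|_\infty$ is the largest absolute entry. For $1\le r\le\min(m,n)$, let $\mathcal C_r$ consist of the members of rank at most $r$. The letters $c,C$ denote positive constants that depend only on $\gamma$ and may change from line to line.

Customer $i$ has utility $\Theta^\star_{ij}+\zeta_{ij}$ for item $j$. The shocks $\zeta_{ij}$ are independent standard Gumbel variables, **drawn once**. At visit $t$, customer $i_t$ is offered a set $S_t$ and buys
$$j_t=\arg\max_{j\in S_t}\ (\Theta^\star_{i_tj}+\zeta_{i_tj}).\tag{1}$$
We observe the triples $(i_t,j_t,S_t)$ and measure error by $\operatorname{MSE}(\Theta)=\|\Theta-\Theta^\star\|_F^2/(mn)$.

Under the *random plan*, each customer makes a Poisson number of visits with mean $L>0$. At each visit a size $K_t$ is drawn from a fixed, arbitrary distribution on $\{2,\dots,n\}$, and $S_t$ is uniform among sets of that size. These draws are independent of one another and of the shocks. We assume the random plan unless we say otherwise.

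A visit ends in the purchase of the customer's $s$-th favorite item with probability
$$p_s=\mathbb E\left[\binom{n-s}{K_t-1}\Big/\binom n{K_t}\right].$$
She therefore buys that item at some point with probability $\pi_s=1-e^{-Lp_s}$, which is nonincreasing in $s$. Her expected number of distinct purchases is
$$D=\sum_{s=1}^n\pi_s.$$
This number does not depend on $\Theta^\star$, so the firm knows it.

*Discussion.* Conditional on the total number of visits, the random plan is the sampling scheme of Kallus and Udell. Up to the sign of $\Theta^\star$, a single observation has the same law as in their model, and our $\gamma$ is their $\alpha/\sqrt{mn}$. The matrix $\Theta^\star$ remains the natural target, since it determines the choice probabilities among items that a customer has not yet seen.

*Algorithm.* Call visit $t$ a *first purchase* if no earlier visit has the same pair $(i_t,j_t)$. Define
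$$\mathcal L(\Theta)=\sum_{\text{first purchases }t}\ \log\sum_{j\in S_t}e^{\Theta_{i_tj}-\Theta_{i_tj_t}}.$$
Our estimator $\widehat\Theta$ is any solution of the convex program
$$\text{minimize}\quad\mathcal L(\Theta)+\lambda\|\Theta\|_*\qquad\text{subject to}\quad\Theta\in\mathcal C.\tag{2}$$
This is the program of Kallus and Udell applied to a shorter list of visits, so any solver for theirs applies.

## 3. MAIN RESULTS

Three quantities govern the error.

— *Distinct purchases.* Their expected total $mD$ replaces the number of observations.

— *Degrees of freedom.* A matrix of rank $r$ has about $rd$ free parameters.

— *Distance from low rank.* This is measured by the sum of the trailing singular values.

The number of visits and the assortment sizes matter only through $D$.

**THEOREM 3.1.** *There is a constant $C_0$, depending only on $\gamma$, such that the following holds. Suppose $D\le n/4$ and $\lambda=C_0\sqrt{dD/n}$. Then for every $\Theta^\star\in\mathcal C$ and $1\le r\le\min(m,n)$,*
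$$\mathbb E\operatorname{MSE}(\widehat\Theta)\le C\left(\frac{rd}{mD}+\sqrt{\frac d{mD}}\cdot\frac{\sum_{k>r}\sigma_k(\Theta^\star)}{\sqrt{mn}}\right).$$

If $D>n/4$, first discard visits independently at random, at the rate that makes $D=n/4$. Since $D\le n$ always, the same bound holds with a larger $C$.

Poisson arrivals are also only a convenience. Given exactly $T=mL$ visits by uniformly random customers, use the first $\operatorname{Poisson}(T/2)$ of them. This reduces $D$ by at most half. It fails with probability at most $e^{-T/6}\le C/(mD)$, and the error never exceeds $4\gamma^2$.

The lower bound allows the firm much more freedom. A *policy* chooses each customer $i_t$ and each assortment $S_t$, with $|S_t|\ge2$, as a function of the earlier choices and an independent random seed. The seed determines the finite total number of visits. A policy is *nonadaptive* if it ignores the choices.

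**THEOREM 3.2.** *Suppose that under some policy the expected number of distinct pairs $(i_t,j_t)$ is at most $N$ for every $\Theta^\star\in\mathcal C_r$. Then every estimator $\widetilde\Theta$, possibly randomized, satisfies*
$$\sup_{\Theta^\star\in\mathcal C_r}\mathbb E\operatorname{MSE}(\widetilde\Theta)\ge c\min\left\{1,\frac{rd}N\right\}.$$

**COROLLARY 3.3.** *Suppose all assortments must have size $K$, where $2\le K\le n/2$.*

*(a) Among all estimators and all nonadaptive policies with $mL$ expected visits, the least worst-case expected MSE over $\mathcal C_r$ is of order*
$$\min\left\{1,\frac{rd}{mD^*}\right\},\qquad D^*=\min\left\{n,\ \frac nK\log\Big(1+\frac{LK}n\Big)\right\}.$$
*The random plan and estimator (2), with visits discarded as above when $D>n/4$, attain this order.*

*(b) An adaptive policy attains expected MSE at most $Crd/(mn)$ with $O(n\log n)$ visits per customer.*

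Thus the first $n/K$ visits of a customer are as good as independent choices. After that, each doubling of her history adds the equivalent of only about $n/K$ more.

No policy can beat the order $rd/(mn)$, because $N\le mn$. By part (a), a nonadaptive policy with error at most $A\cdot rd/(mn)$ needs $L\ge(n/K)(e^{cK/A}-1)$, provided this error is below a small constant. By part (b), adaptivity removes the exponential.

## 4. PROOF OF THE UPPER BOUND

We use three lemmas, which are proved in Sec. 8. The first describes one customer, whose index we omit. Let $w_j=e^{\Theta^\star_j}$ and $w(S)=\sum_{j\in S}w_j$. Let $x_s$ be her $s$-th favorite item and $R_s=\{x_s,\dots,x_n\}$. Let $\xi_s$ indicate that she ever buys $x_s$. Let $F_s$ be the assortment from which she first buys it, with $F_s=\emptyset$ if $\xi_s=0$.

**LEMMA 4.1.** *Condition on $(x_l,F_l)_{l<s}$, which determines $R=R_s$, and put $u=|R|$. Then $\xi_s$ and $x_s$ are independent, $\mathbb P(\xi_s=1)=\pi_s$, and $\mathbb P(x_s=j)=w_j/w(R)$ for $j\in R$. Given also that $|F_s|=k\ge2$,*
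$$\mathbb P(x_s=j,\ F_s=S)=\frac{w_j}{w(R)}\binom{u-1}{k-1}^{-1}\qquad(j\in S\subseteq R,\ |S|=k).\tag{3}$$
*In particular, $\mathbb P(x_s=j\mid F_s=S)=w_j/w(S)$.*

Put $q=D/n$, $G=-\nabla\mathcal L(\Theta^\star)$ and $\mathcal B=\{\Delta:\Delta e=0,\ \|\Delta\|_\infty\le2\gamma\}$. Let $\operatorname{Var}_S(h)$ be the variance of $h_j$ for $j$ uniform in $S$. Writing $\Delta_i$ for row $i$ of $\Delta$, define
$$Q(\Delta)=\sum_{\text{first purchases }t}\operatorname{Var}_{S_t}(\Delta_{i_t}).$$

**LEMMA 4.2.** *If $D\le n/4$, then*
$$\mathbb E\sup_{\Delta\in\mathcal B}\big\{\langle G,\Delta\rangle-C\sqrt{qd}\,\|\Delta\|_*\big\}\le Cd.$$

**LEMMA 4.3.** *If $D\le n/4$, then*
$$\mathbb E\sup_{\Delta\in\mathcal B}\big\{cq\|\Delta\|_F^2-Q(\Delta)-C\sqrt{qd}\,\|\Delta\|_*\big\}\le Cd.$$

**PROOF (THEOREM 3.1).** Let $\Delta=\widehat\Theta-\Theta^\star\in\mathcal B$. The second derivative of a term of $\mathcal L$ along $\Delta$ is the variance of $\Delta_{i_tj}$ under the MNL probabilities on $S_t$. On $\mathcal C$ these probabilities are at least $1/(\beta|S_t|)$. Hence
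$$\nabla^2\mathcal L(\Theta)[\Delta,\Delta]\ge Q(\Delta)/\beta\qquad(\Theta\in\mathcal C).\tag{4}$$
Taylor's theorem and the optimality of $\widehat\Theta$ give
$$\frac{Q(\Delta)}{2\beta}\le\langle G,\Delta\rangle+\lambda\big(\|\Theta^\star\|_*-\|\widehat\Theta\|_*\big).$$
By Lemmas 4.2 and 4.3, there are a constant $C_0$ and a random variable $\Xi\ge0$ with $\mathbb E\Xi\le Cd$, neither depending on $\lambda$, such that
$$cq\|\Delta\|_F^2\le\Xi+C_0\sqrt{qd}\,\|\Delta\|_*+\lambda\big(\|\Theta^\star\|_*-\|\widehat\Theta\|_*\big).\tag{5}$$

Let $\Theta_r$ be the rank $r$ truncation of $\Theta^\star$, and let $\rho=\|\Theta^\star-\Theta_r\|_*$. As in Recht et al. [2010], let $\Delta''$ be the projection of $\Delta$ onto the matrices whose row and column spaces are orthogonal to those of $\Theta_r$. Then $\Delta'=\Delta-\Delta''$ has rank at most $2r$, $\|\Delta'\|_F\le\|\Delta\|_F$, and
$$\|\widehat\Theta\|_*\ge\|\Theta_r\|_*+\|\Delta''\|_*-\|\Delta'\|_*-\rho.$$
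It follows that $\|\Delta\|_*+\|\Theta^\star\|_*-\|\widehat\Theta\|_*\le2\sqrt{2r}\|\Delta\|_F+2\rho$. With $\lambda=C_0\sqrt{qd}$, inequality (5) becomes
$$cq\|\Delta\|_F^2\le\Xi+2\lambda\sqrt{2r}\,\|\Delta\|_F+2\lambda\rho.$$
Solving this quadratic inequality and taking expectations yields $\mathbb E\|\Delta\|_F^2\le C(rd/q+\rho\sqrt{d/q})$. Divide by $mn$. $\square$

The estimator tolerates some inconsistency. Changing one recorded choice removes at most two terms of $\mathcal L$ and adds at most two, and each term varies by at most $4\gamma$ over $\mathcal C$. So $M$ arbitrary changes add at most $16\gamma M$ to the right side of (5), and at most $CM/(mD)$ to the error. The rate is unchanged if there are $O(r)$ such choices per customer.

## 5. LOWER BOUNDS AND THE CHOICE OF ASSORTMENTS

We view each choice as a race. The *clocks* $X_{ij}=e^{-\Theta_{ij}-\zeta_{ij}}$ are independent exponential variables with rates $w_{ij}=e^{\Theta_{ij}}$, and a customer buys the offered item with the smallest clock.

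**PROOF (THEOREM 3.2).** Give the estimator the policy's seed and the clock of every purchased pair. Let $P_\Theta$ be the law of this enlarged record. Let $Y_{ij}$ indicate that $i$ ever buys $j$. Let $W_{ij}$ be the largest winning clock among the visits at which $i$ was offered $j$, or zero if there were none. If $Y_{ij}=1$, then $W_{ij}=X_{ij}$.

Fix the seed. A feasible record arises from exactly those clock arrays that take the recorded values on purchased pairs and exceed $W_{ij}$ on all other pairs. Its density, with respect to a measure free of $\Theta$, is therefore
$$\prod_{i,j}w_{ij}^{Y_{ij}}e^{-w_{ij}W_{ij}}.$$

Let $\tau_{ij}$ be the value of $W_{ij}$ when the process is rerun with $X_{ij}=\infty$ and everything else unchanged. It is independent of $X_{ij}$. The two runs agree until $i$ first buys $j$. Thus $Y_{ij}=\mathbb I[X_{ij}<\tau_{ij}]$ and $W_{ij}=\min(X_{ij},\tau_{ij})$ almost surely. Integrating over $X_{ij}$ gives
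$$\mathbb EY_{ij}=w_{ij}\,\mathbb EW_{ij}\le w_{ij}\,\mathbb E\tau_{ij}.\tag{6}$$
Consequently, if $\Theta\in\mathcal C_r$ and $\|\Theta\|_\infty\le a\le1$, then
$$\operatorname{KL}(P_\Theta\|P_0)=\sum_{i,j}\mathbb EY_{ij}\,\big(\Theta_{ij}-1+e^{-\Theta_{ij}}\big)\le a^2N.\tag{7}$$

Now put $n'=\lfloor n/2\rfloor$ and $r'=\min(r,n')$. Draw a matrix of independent random signs, of size $m\times r'$ if $m\ge n'$ and of size $r'\times n'$ otherwise. It has $k=r'\max(m,n')\ge rd/12$ entries. Form an $m\times n'$ matrix $B$ by repeating it as often as it fits and padding with zeros. The copies occupy at least $mn/6$ entries. Set
$$\Theta^\star=a\,[B,\,-B,\,0]\in\mathcal C_r,\qquad a^2=\min\{1,\gamma^2,k/(8N)\},$$
where the zero column is present only if $n$ is odd.

By (7), the mutual information between the signs and the record is at most $k/8$. Since the signs are independent, their individual mutual informations with the record average at most $1/8$. By Fano's inequality and concavity, the average error probability of any guesses for the signs has binary entropy at least $\log2-1/8$. It therefore exceeds $1/4$.

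Guess each sign from the average of $\widetilde\Theta$ over its copies in $B$. A wrong guess forces an average squared error of at least $a^2$ on those copies. Hence the expected MSE under this prior is at least $a^2/24$. $\square$

**PROOF (COROLLARY 3.3).** (a) Fix the seed of a nonadaptive policy, and suppose it offers item $j$ to customer $i$ exactly $v\ge1$ times. Then $\tau_{ij}$ is a maximum of $v$ exponential variables, each with rate at least $(K-1)e^{-\gamma}$. Integrating the union bound and using (6),
$$\mathbb EY_{ij}\le\frac{\beta(1+\log v)}{K-1}\le\frac{4\beta}K\log(1+v).$$
The final bound also holds for $v=0$. The average of $v$ over pairs and seeds is $LK/n$. By Jensen's inequality and $Y_{ij}\le1$, we may take $N=4\beta mD^*$ in Theorem 3.2.

For the upper bound it suffices to show $D\ge cD^*$. If $s-1\le n/4$, then
$$p_s=\frac Kn\prod_{l=1}^{K-1}\Big(1-\frac{s-1}{n-l}\Big)\ge\frac Kn\,e^{-4K(s-1)/n}.\tag{8}$$
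Put $y=LK/n$. For $0<b\le K$, summing over the ranks with $s-1\le bn/(4K)$ gives
$$D\ge\frac{bn}{4K}\big(1-\exp(-ye^{-b})\big).$$
Take $b=1$ if $y\le e$, and $b=\min(K,\log y)$ otherwise.

(b) Repeatedly offer a customer $K$ items that she has not yet bought. After $n-K+1$ visits, the remaining items are her $K-1$ least favorite, since those can never win. Using $K-2$ of them as padding, one visit compares any two of the other items. Sort those items in $O(n\log n)$ visits.

Her choice from every set of size $K$ is now known, so the random plan can be simulated for any $L$. As $L\to\infty$ we have $D\to n-K+1>n/4$. Choose $L$ with $D=n/4$ and apply Theorem 3.1. $\square$

## 6. COMPARISON WITH OTHER LIKELIHOODS

The two natural alternatives to $\mathcal L$ are the exact likelihood and the logit likelihood of all visits.

*The Exact Likelihood.* Consider one customer with utility vector $\theta$, where $\|\theta\|_\infty\le\gamma$. Let $I$ be the Fisher information matrix of her whole history, and let $J=\mathbb E\nabla^2\mathcal L(\theta)$.

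**THEOREM 6.1.** *The gradient $\nabla\mathcal L(\theta)$ has mean zero and covariance $J$. If every assortment has at least $K\ge2$ items, then for all $n$ and $L$,*
$$J\preceq I\preceq\Big(1+\frac{2\beta-1}{K-1}\Big)J.$$

So the information identity behind the usual logit standard errors holds for first purchases, and their efficiency tends to one as assortments grow.

**PROOF.** Fix a direction $h$. Let $\bar h_S$ and $V_S$ be the mean and variance of $h_j$ under the probabilities $w_j/w(S)$ on $S$. By Lemma 4.1,
$$U=-h^T\nabla\mathcal L(\theta)=\sum_s\xi_s(h_{x_s}-\bar h_{F_s})$$
is a sum of martingale differences. Hence $\mathbb EU=0$ and $\mathbb EU^2=\sum_s\mathbb E[\xi_sV_{F_s}]=h^TJh$.

The identity $\mathbb EU=0$ holds for every $\theta\in\mathbb R^n$. We may differentiate it along $h$, since the ranking and the sets $F_s$ take finitely many values. This shows that $U$ has covariance $h^TJh$ with the exact score in direction $h$. Cauchy–Schwarz gives $h^TJh\le h^TIh$.

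For the other inequality, condition on the assortments and reveal the preference order of the purchased items. This can only increase the information. Let $A_s$ be the union of the assortments contained in $R_s$. These are the assortments that contain no purchased item better than $x_s$, and $\xi_s=1$ exactly when $x_s\in A_s$.

The best purchased item is the favorite in the union of all assortments. Given the favorite in a set, the ranking of the rest of that set again has the Plackett–Luce law. Iterating shows that the ordered list of purchases has likelihood $\prod_{s:\xi_s=1}w_{x_s}/w(A_s)$. Its score $\sum_s\xi_s(h_{x_s}-\bar h_{A_s})$ has martingale increments as $x_1,x_2,\dots$ are revealed. Therefore
$$h^TIh\le\sum_s\mathbb E\big[\xi_s(h_{x_s}-\bar h_{A_s})^2\big]\le\sum_s\mathbb E\big[\xi_s(h_{x_s}-\bar h_{R_s})^2\big]=\sum_s\pi_s\,\mathbb EV_{R_s}.\tag{9}$$
The second step holds because $\bar h_{A_s}$ is the mean of $h_{x_s}$ given the assortments, $x_1,\dots,x_{s-1}$ and $\xi_s=1$. The last step uses Lemma 4.1.

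Now condition instead on $R_s=R$ and $|F_s|=k$. Put $u=|R|$ and $\bar w=w(R)/u$. We have $V_S=\sum_{\{a,b\}\subseteq S}w_aw_b(h_a-h_b)^2/w(S)^2$, so (3) gives
$$\mathbb EV_{F_s}=\frac{k-1}{u-1}\sum_{\{a,b\}\subseteq R}\frac{w_aw_b(h_a-h_b)^2}{w(R)}\ \mathbb E\frac1{w(S_{ab})},$$
where $S_{ab}$ is a uniform $k$-subset of $R$ containing $a$ and $b$. Moreover,
$$\mathbb Ew(S_{ab})=k\bar w+\frac{u-k}{u-2}(w_a+w_b-2\bar w)\le(k+2\beta-2)\bar w,$$
with the fraction read as zero if $u=2$. By Jensen's inequality, $\mathbb EV_{F_s}\ge\frac{k-1}{k+2\beta-2}V_R$. Use $k\ge K$, sum over $s$ with weights $\pi_s$, and compare with (9). $\square$

*Counting Every Visit.* Define $\mathcal L^{\rm all}$ and $Q^{\rm all}$ like $\mathcal L$ and $Q$, but with sums over all visits. For each $L$, let $\Omega_L$ be any finite convex function that does not depend on the data, and let $\Theta^{\rm all}$ minimize $\mathcal L^{\rm all}+\Omega_L$ over $\mathcal C$. This includes the estimator of Kallus and Udell with any deterministic regularization weight.

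**THEOREM 6.2.** *Suppose all assortments have size $K$, where $2\le K\le n/2$, and put $\eta=\min\{1,Krd/(mn)\}$. Then*
$$\liminf_{L\to\infty}\ \sup_{\Theta^\star\in\mathcal C_r}\mathbb E\operatorname{MSE}(\Theta^{\rm all})\ge\frac{c\,\eta}{\log(e/\eta)}.$$

For example, take $m=n=2K$ and $r=1$. As $L\to\infty$, every such estimator keeps a constant error, while the error of Corollary 3.3(a) falls to $O(1/n)$.

**PROOF.** The idea is that $\Theta^{\rm all}$ depends almost entirely on each customer's top few items. Fix an integer $s\ge1$. From the objective, delete the linear term $-\Theta_{i_tj_t}$ of every visit at which $j_t$ is not among the customer's $s$ favorites. The number $N'$ of deleted terms has $\mathbb EN'\le mLe^{-Ks/n}$. Let $\overline\Theta$ be the least-norm minimizer of the modified objective over $\mathcal C$.

The estimator $\overline\Theta$ is a function of the assortments and the customers' ordered top-$s$ lists. A policy can obtain these lists with at most $ms$ distinct purchases, by repeatedly offering all unpurchased items, and the assortments can be simulated. By Theorem 3.2, the worst-case expected MSE of $\overline\Theta$ is at least $c\min\{1,rd/(ms)\}$.

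Let $\Delta=\overline\Theta-\Theta^{\rm all}$ and $f=\mathcal L^{\rm all}+\Omega_L$. The analogue of (4) and the optimality of the two estimators give
$$\frac{Q^{\rm all}(\Delta)}{2\beta}\le f(\overline\Theta)-f(\Theta^{\rm all})\le2\gamma N'.$$
As $L\to\infty$, the finitely many coefficients of the quadratic form $Q^{\rm all}/L$ converge in mean, and their law does not involve $\Theta^\star$. On $\mathcal B$ the limit is $\frac{K-1}{K(n-1)}\|\cdot\|_F^2\ge\|\cdot\|_F^2/(2n)$. So, uniformly in $\Theta^\star$,
$$\mathbb E\|\Delta\|_F^2/(mn)\le8\beta\gamma e^{-Ks/n}+o(1).$$

Take $s=\lceil ny/K\rceil$ with $y\ge1$. By the triangle inequality, the limit inferior in the theorem is at least $c\eta/y-Ce^{-y}$. Set $y=A\log(e/\eta)$. If the constant $A$ is large enough, the second term is at most half the first. $\square$

## 7. CONCLUSION

For consistent customers facing random assortments, the value of a purchase history is measured by the number of different items in it. The estimator of Kallus and Udell attains the optimal rate once repeat purchases are removed. Large assortments slow learning, because they keep offering customers the items already known to be their favorites.

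Our constants are not optimized in $\gamma$, and Lemma 4.1 relies on assortments being uniform given their size. We have not determined the optimal rate when every shock has both a permanent and a transient part.

## 8. PROOFS OF PRELIMINARY LEMMAS

**PROOF (LEMMA 4.1).** Let $B_t$ be the set of ranks of the items in $S_t$. Given the ranking and the size, $B_t$ is a uniform subset of $\{1,\dots,n\}$. So the sequence $(B_t)$ is independent of the ranking. The item bought at visit $t$ has rank $\min B_t$.

Split the visits according to this rank. By Poisson splitting, the resulting subsequences are independent, and the $l$-th is nonempty with probability $\pi_l$. Its first member consists of $l$ and a subset of $\{l+1,\dots,n\}$ that is uniform given its size.

Hence, given the whole ranking, $F_1,\dots,F_n$ are independent. The law of $|F_l|$ depends only on $l$. A nonempty $F_l$ consists of $x_l$ and a uniform subset of $R_l\setminus\{x_l\}$ of size $|F_l|-1$. This conditional law depends on the ranking only through $x_1,\dots,x_l$.

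Therefore conditioning on $F_1,\dots,F_{s-1}$ does not change the law of $x_s$ given $x_1,\dots,x_{s-1}$. For Gumbel shocks that law is $w_j/w(R_s)$, by memorylessness of the exponential clocks. Multiplying by the conditional law of $F_s$ proves all the claims. $\square$

The first purchases are dependent, so the usual symmetrization argument does not apply to them. We instead compare them with independent variables in the convex order. The steps of the comparison are classical; see Kwapień and Woyczyński [1992] for domination arguments of this kind.

A *signed Poisson$(\mu)$* variable is a sum of a Poisson$(\mu)$ number of independent random signs. Let $\mathcal Z$ be a finite set, and let $\mathcal H_0\subseteq\mathcal G_1\subseteq\mathcal H_1\subseteq\mathcal G_2\subseteq\cdots$ be a finite chain of $\sigma$-fields. Let $z_l\in\mathcal Z\cup\{\emptyset\}$ be $\mathcal H_l$-measurable. Suppose there are deterministic numbers $\mu_l(z)$ with
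$$\mathbb P(z_l=z\mid\mathcal H_{l-1})\le\mu_l(z),\qquad\sum_l\mu_l(z)\le\mu\qquad(z\in\mathcal Z).$$
Write $e_z$ for the coordinate vectors of $\mathbb R^{\mathcal Z}$, with $e_\emptyset=0$. We call
$$M=\sum_l\big(e_{z_l}-\mathbb E[e_{z_l}\mid\mathcal G_l]\big)$$
a *centered count of intensity $\mu$*.

**LEMMA 8.1.** *Let $M$ be a centered count of intensity $\mu$, and let $Z$ have independent signed Poisson$(\mu)$ coordinates. Then $\mathbb E\Phi(M)\le\mathbb E\Phi(4Z)$ for every convex Lipschitz function $\Phi$.*

**PROOF.** Consider one increment, conditionally on $\mathcal H_{l-1}$, and a convex Lipschitz $\phi$. Let $z'$ be a conditionally independent copy of $z_l$ given $\mathcal G_l$, and let $\epsilon$ be an independent sign. By Jensen's inequality and convexity,
$$\mathbb E\phi\big(e_{z_l}-\mathbb E[e_{z_l}\mid\mathcal G_l]\big)\le\mathbb E\phi(e_{z_l}-e_{z'})\le\mathbb E\phi(2\epsilon e_{z_l}).$$

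Take an infinite sequence of independent copies of $\epsilon e_{z_l}$, and let $Y$ be the sum of the first Poisson$(1)$ of them. The expectation of $Y$ given the first copy is $1-e^{-1}\ge1/2$ times that copy. Also $t\mapsto\mathbb E\phi(tY)$ is nondecreasing for $t\ge0$, since it is convex and minimized at zero. Hence $\mathbb E\phi(2\epsilon e_{z_l})\le\mathbb E\phi(4Y)$.

The coordinates of $Y$ are independent signed Poisson variables with parameters at most $\mu_l(z)$. Raising the parameters to $\mu_l(z)$ adds an independent centered vector, which cannot decrease the expectation. The resulting law does not depend on the past. We can therefore replace the increments of $M$ one at a time, from last to first, by independent vectors. Finally, raise the total parameters to $\mu$. $\square$

The next lemma uses Theorem 2.1 of Le et al. [2017] in the following form. Consider a random graph on $d$ vertices with independent edges, largest edge probability $\delta/d$, and adjacency matrix $A$. With probability at least $1-d^{-3}$, the following holds. If the edges at any set of at most $10d/\delta$ vertices are deleted, and the remaining degrees are at most $2\delta$, then the new adjacency matrix satisfies $\|A'-\mathbb EA\|_2\le C\sqrt\delta$, with $C$ absolute.

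Define $\Psi_\lambda(Z)=\sup_{\|\Delta\|_\infty\le1}\{\langle Z,\Delta\rangle-\lambda\|\Delta\|_*\}$.

**LEMMA 8.2.** *If the $m\times n$ matrix $Z$ has independent signed Poisson$(a)$ entries, with $0<a\le1$, then $\mathbb E\Psi_{C\sqrt{ad}}(Z)\le Cd$.*

**PROOF.** The function $\Psi$ is even in $Z$ and subadditive in $(\lambda,Z)$. Also $\Psi_\lambda(Z'+Z'')\le\sum_{i,j}|Z''_{ij}|$ whenever $\|Z'\|_2\le\lambda$. We first show that a matrix $A$ of independent Bernoulli$(\delta/d)$ entries satisfies
$$\mathbb E\Psi_{C\sqrt\delta}(A-\mathbb EA)\le Cd\min(\delta,1/\delta).\tag{10}$$
For $\delta\le1$, take $Z'=0$; the expectation is then at most $2mn\delta/d\le d\delta$.

For $\delta>1$, view $A$ as a bipartite graph on $d$ vertices. Call a vertex heavy if its degree exceeds $2\delta$. By Chernoff's bound this has probability at most $e^{-\delta/3}$. The rows are independent, so the probability of at least $k=\lceil5d/\delta\rceil$ heavy rows is at most
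$$\big(ed\,e^{-\delta/3}/k\big)^k\le e^{-2\delta k/15}\le e^{-2d/3},$$
where we used $e\delta/5\le e^{\delta/5}$. The same bound holds for columns.

Outside an event of probability $d^{-3}+2e^{-2d/3}$, the cited theorem thus bounds $\Psi_{C\sqrt\delta}(A-\mathbb EA)$ by the total degree of the heavy vertices. By Cauchy–Schwarz, this total has mean at most $d\sqrt{\delta^2+\delta}\,e^{-\delta/6}\le Cd/\delta$. On the exceptional event $\Psi\le d^2$, which contributes at most $C\le Cd/\delta$. This proves (10).

Now $Z$ is a difference of two centered matrices with Poisson$(a/2)$ entries. Write such a Poisson matrix as $P=\sum_{k\ge1}A^k$, where $A^k_{ij}=\mathbb I[P_{ij}\ge k]$. The corresponding parameters satisfy $\delta_1\le ad$ and $\delta_{k+1}\le\delta_k/2$. Hence $\sum_k\sqrt{\delta_k}\le4\sqrt{ad}$ and $\sum_k\min(\delta_k,1/\delta_k)\le4$. Sum (10) over $k$. $\square$

**LEMMA 8.3.** *Let $0<a\le1$, let $A$ be a positive integer, and let $\phi$ be $A$-Lipschitz on $[-4\gamma,4\gamma]$. Suppose that $M$ is a centered count of one of two kinds:*

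— *it is indexed by pairs $z=(i,j)$ and has intensity $Aa$, and we set $\ell_z(\Delta)=\Delta_{ij}$;*

— *it is indexed by triples $z=(i,j,k)$ and has intensity $Aa/n$, and we set $\ell_z(\Delta)=\Delta_{ij}-\Delta_{ik}$.*

*Then, for some $C'$ depending only on $A$ and $\gamma$,*
$$\mathbb E\sup_{\Delta\in\mathcal B}\Big\{\sum_zM_z\,\phi(\ell_z(\Delta))-C'\sqrt{ad}\,\|\Delta\|_*\Big\}\le C'd.$$

**PROOF.** The supremum is a convex Lipschitz function of $M$, so Lemma 8.1 replaces $M$ by $4Z$. Condition on the Poisson counts, leaving a sum with independent signs $\epsilon_l$. The contraction inequality, in the form given by Meir and Zhang [2003], states that for any bounded $\psi$,
$$\mathbb E\sup_\Delta\Big\{\sum_l\epsilon_l\phi(g_l(\Delta))+\psi(\Delta)\Big\}\le\mathbb E\sup_\Delta\Big\{A\sum_l\epsilon_lg_l(\Delta)+\psi(\Delta)\Big\}.$$
So we may take $\phi(x)=Ax$.

For pairs, $\sum_zZ_z\ell_z(\Delta)=\langle Z,\Delta\rangle$. For triples, this sum is $\langle Z^1-Z^2,\Delta\rangle$, where $Z^1_{ij}=\sum_kZ_{ijk}$ and $Z^2_{ik}=\sum_jZ_{ijk}$. Each of these matrices has independent signed Poisson$(Aa)$ entries, and so is distributed as a sum of $A$ matrices covered by Lemma 8.2. Subadditivity and rescaling finish the proof. $\square$

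In the last two proofs we restore the customer index. We reveal $(x_{is},F_{is})$ customer by customer, in increasing order of $s$. Customers are independent, so Lemma 4.1 applies at each step.

**PROOF (LEMMA 4.2).** At step $(i,s)$, put $z=(i,x_{is})$ if $\xi_{is}=1$ and $z=\emptyset$ otherwise. Let $\mathcal G$ be generated by the past and $F_{is}$. By the last claim of Lemma 4.1, the resulting centered count is exactly $G$. By the first claim, it has intensity $\beta\sum_s\pi_s/(n-s+1)$. In view of Lemma 8.3, it suffices to show
$$\sum_s\frac{\pi_s}{n-s+1}\le6q.$$

Let $s^*=\lceil n/2\rceil$. The terms with $s\le s^*$ sum to at most $2q$. For $k\ge2$, the ratio $\binom v{k-1}/v=\binom{v-1}{k-2}/(k-1)$ is nondecreasing in $v\ge1$. So for $s>s^*$,
$$\pi_s\le Lp_s\le Lp_{s^*}\frac{n-s}{n-s^*},$$
and the remaining terms sum to at most $Lp_{s^*}$. By monotonicity, $\pi_{s^*}\le D/s^*\le2q\le1/2$. Therefore $Lp_{s^*}=-\log(1-\pi_{s^*})\le4q$. $\square$

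**PROOF (LEMMA 4.3).** Put $s_0=\lceil n/(4\beta)\rceil$ and $D_0=\sum_{s\le s_0}\pi_s$. By monotonicity, $D/(4\beta)\le D_0\le D$. For $s\le s_0$, the size $u=n-s+1$ of $R_{is}$ satisfies $u\ge3n/4$ and $u\ge2$.

Whenever $s\le s_0$ and $\xi_{is}=1$, draw a uniform ordered pair $(j,k)$ of distinct items from $F_{is}$, and reveal it at step $(i,s)$. These extra draws do not affect Lemma 4.1. Let $Q'(\Delta)$ be the sum of $(\Delta_{ij}-\Delta_{ik})^2$ over the drawn pairs.

For a pair drawn from $S$, the mean of $(h_j-h_k)^2$ is $\frac{2|S|}{|S|-1}\operatorname{Var}_S(h)\le4\operatorname{Var}_S(h)$. So the mean of $Q'$ over the extra draws is at most $4Q$. By Jensen's inequality, it is enough to prove the lemma for $Q'$.

By (3), the conditional law of $F_{is}$ given its size is within a factor $\beta$ of the uniform law on subsets of $R_{is}$ of that size. Hence, given the past, each ordered pair of distinct items of $R_{is}$ is drawn with probability between $\pi_s/(\beta n^2)$ and $4\beta\pi_s/n^2$. Centering each step at its mean given the past, we obtain
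$$Q'(\Delta)\ge M_1(\Delta)+\frac1{\beta n^2}\sum_i\sum_{s\le s_0}\pi_s\sum_{j,k\in R_{is}}(\Delta_{ij}-\Delta_{ik})^2.\tag{11}$$
Here $M_1(\Delta)=\sum_{i,j,k}M_{ijk}(\Delta_{ij}-\Delta_{ik})^2$, and $M$ is a centered count of intensity $4\beta q/n$.

It remains to control the effect of removing each customer's top items. If $h$ sums to zero, then $\sum_{k=1}^n(h_j-h_k)^2=nh_j^2+\|h\|_2^2$. Subtracting the pairs that meet $\{x_1,\dots,x_{s-1}\}$ from the sum over all pairs gives, for $s\le s_0$,
$$\sum_{j,k\in R_s}(h_j-h_k)^2\ge2n\|h\|_2^2-2\sum_{l<s}\big(nh_{x_l}^2+\|h\|_2^2\big)\ge2n\Big(\tfrac34\|h\|_2^2-\sum_{l<s_0}h_{x_l}^2\Big).\tag{12}$$

For $l<s_0$, the conditional probability that $x_{il}=j$ is at most $4\beta/(3n)$. These bounds sum over $l<s_0$ to at most $1/3$. Therefore
$$\sum_i\sum_{l<s_0}\Delta_{i,x_{il}}^2\le\tfrac13\|\Delta\|_F^2+M_2(\Delta),\tag{13}$$
where $M_2(\Delta)=\sum_{i,j}M'_{ij}\Delta_{ij}^2$ and $M'$ is a centered count of intensity $1/3$.

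Combining (11)–(13),
$$\frac{5D_0}{6\beta n}\|\Delta\|_F^2-Q'(\Delta)\le-M_1(\Delta)+\frac{2D_0}{\beta n}M_2(\Delta).$$
The coefficient on the left is at least $5q/(24\beta^2)$. The coefficient of $M_2$ is at most $2q\le\sqrt q$. Apply Lemma 8.3 to $-M_1$ with $a=q$ and $\phi(x)=-x^2$, and to $M_2$ with $a=1$ and $\phi(x)=x^2$. $\square$

## REFERENCES

Y. Akcay, G. Berbeglia, and Y.-S. Lin. 2026. Estimation, prediction, and assortment optimization for Markov chain choice models with panel data. arXiv:2607.09817.

H. Azari Soufiani, D. Parkes, and L. Xia. 2014. Computing parametric ranking models via rank-breaking. In *ICML*.

Ø. Borgan, L. Goldstein, and B. Langholz. 1995. Methods for the analysis of sampled cohort data in the Cox proportional hazards model. *Ann. Statist.* 23.

G. Brightwell and P. Winkler. 1991. Counting linear extensions. *Order* 8.

D. R. Cox. 1975. Partial likelihood. *Biometrika* 62.

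U. Feige and E. Ofek. 2005. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms* 27.

L. Goldstein and B. Langholz. 1992. Asymptotic theory for nested case-control sampling in the Cox regression model. *Ann. Statist.* 20.

B. Hajek, S. Oh, and J. Xu. 2014. Minimax-optimal inference from partial rankings. In *NIPS*.

S. Jagabathula and G. Vulcano. 2018. A partial-order-based model to estimate individual preferences using panel data. *Management Science* 64.

N. Kallus and M. Udell. 2016. Revealed preference at scale: Learning personalized preferences from assortment choices. In *EC*. arXiv:1509.05113.

R. Keshavan, A. Montanari, and S. Oh. 2010. Matrix completion from a few entries. *IEEE Trans. Inform. Theory* 56.

A. Khetan and S. Oh. 2016. Data-driven rank breaking for efficient rank aggregation. *JMLR* 17.

S. Kwapień and W. Woyczyński. 1992. *Random Series and Stochastic Integrals: Single and Multiple*. Birkhäuser.

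C. M. Le, E. Levina, and R. Vershynin. 2017. Concentration and regularization of random graphs. *Random Structures & Algorithms* 51. arXiv:1506.00669.

D. McFadden. 1978. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*. North-Holland.

R. Meir and T. Zhang. 2003. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4.

S. Negahban, S. Oh, K. Thekumparampil, and J. Xu. 2018. Learning from comparisons and choices. *JMLR* 19.

S. Negahban and M. Wainwright. 2012. Restricted strong convexity and weighted matrix completion: Optimal bounds with noise. *JMLR* 13.

S. Oh, K. Thekumparampil, and J. Xu. 2015. Collaboratively learning preferences from ordinal data. In *NIPS*.

B. Recht, M. Fazel, and P. Parrilo. 2010. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review* 52.

S. Rendle, C. Freudenthaler, Z. Gantner, and L. Schmidt-Thieme. 2009. BPR: Bayesian personalized ranking from implicit feedback. In *UAI*.
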